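# The Price of a Variable Sensor Layout: Exact Pooling Width of Set-Based Operator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Set-based operator networks such as SetONet average features of location–value pairs, so the pooled vector depends on the sensor layout as well as on the input function. We ask how many pooled features a readout needs in order to cancel the layout exactly. For inputs in an $n$-dimensional space of analytic functions, we determine the minimum over all continuous encoders. It is the same for every nondegenerate operator, so one output value costs as much as the whole solution field. It is attained by position-only weights applied to the value channels $(u,1)$, so joint nonlinear features never save a coordinate. Whereas $n$ features suffice on a fixed layout, the minimum is $3n-2$ for Gaussians with equally spaced centers and $n(n+3)/2-1$ for generic centers. For the Derivative and Integral benchmarks of SetONet it is $13$ and $12$. It can be strictly smaller than the width needed to store the normal equations.

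## 1 Introduction

A branch–trunk operator network [1] compresses samples of an input function $g$ into finitely many numbers and builds the output $\mathcal T(g)$ from them. SetONet, due to Tretiakov, Li and Kumar [2], performs this compression by pooling over sensors, which allows the layout to change between inputs. Its simplified variants pool joint features of position and value. SetONet-Key pools products of a position-only weight and a value-only feature, and [2] raises the question of whether the two pathways should be separated.

A network that accepts any layout may still be sensitive to the layout. Moving a sensor changes the pooled vector while the correct output stays the same. In the Derivative benchmark of [2], whose inputs have only four parameters, the error of mean pooling rises about sixfold when the layout is resampled. Some pooled coordinates must therefore be spent on describing the sensors. *How many are needed to remove the layout from the output, and can joint features manage with fewer than separated ones?*

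We answer both questions for linear families of analytic inputs. The contributions are:

- **An exact width formula.** The minimal width is the smallest number of sums needed to assemble a Petrov–Galerkin system whose test functions can match the sign of every input (Theorem 1). The lower bound assumes only continuity of the encoder and allows any readout.

- **Independence of the operator.** The formula does not involve $\mathcal T$. A nonzero linear functional needs one feature on a fixed layout, but on variable layouts it needs as many as the recovery of $g$.

- **A lower bound at one sensor count.** The dimensional part of the obstruction appears as soon as there are as many moving sensors as pooled features (Theorem 2).

- **Explicit values.** We evaluate the width for algebraically independent, Fourier and Gaussian families and for two benchmarks of [2] (Theorem 3), and deduce size requirements for the SetONet variants.

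Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 prove the two general theorems, Section 6 applies them, and Section 7 concludes.

## 2 Related Work

The universality theorem of [2] concerns a fixed layout. VIDON [3] has approximation guarantees for random sensors, and DeepOSets [4] are universal at a given sample size. These results do not identify a minimal pooled width.

Width has been studied closely for Deep Sets [5]. For sets of $M$ points in $\mathbb R^D$, the width needed for universality is $M$ when $D=1$ [6], and lies between $D(M-1)$ [7] and $2DM+1$ [8]. These bounds concern the worst target on arbitrary sets. Our sets lie on graphs, the target is prescribed, and a finite width serves all $M$.

The closest statement we know is due to Young [9], who notes that least squares with $n$ features can be pooled in width $n(n+3)/2$. That paper argues that order $n^2$ is necessary because different Gram matrices give different predictors. The argument needs arbitrary labels: on noiseless samples, every invertible Gram matrix gives the same prediction. Indeed, Section 6 shows that the Gram matrix can sometimes be replaced by something smaller. Quadratic memory bounds are also known for streaming regression [10]. They count bits and let the design vectors range over a ball in $\mathbb R^n$, whereas our features have unlimited precision and our design vectors may lie on a curve.

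Several ingredients are classical. The upper bound is the Petrov–Galerkin, or instrumental-variable, method. Step 2 below is a variant of the averaging-set theorem of Seymour and Zaslavsky [11]. Eliminating ridge functions by finite differences is standard [12], as is bounding products of function spaces by sumsets of leading exponents [13]. The dimension count is related in spirit to hyperplane restriction theorems for holomorphic maps [14]. The main new step is a rescaling argument that extracts a Petrov–Galerkin system from an arbitrary continuous encoder.

## 3 Set Encoders under Variable Layouts

### 3.1 Inputs, layouts and encoders

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\mathcal V$ be a space of dimension $n\ge2$ consisting of real-analytic functions on a connected neighborhood of $\Omega$. We repeatedly use that a nonzero analytic function has a nowhere dense zero set. Let $Z\subset\Omega$ be the common zero set of $\mathcal V$. Put $\iota=1$ if $Z$ is empty and $\iota=0$ otherwise.

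The inputs form a compact set $\mathcal G\subset\mathcal V$. An operator $\mathcal T$ is any map defined on $\mathcal G$. It is *nondegenerate* if $\mathcal G$ contains a nonempty open subset $O$ of $\mathcal V$ such that $\mathcal T$ is not constant on any nonempty open subset of $O$. When $\mathcal G$ is a convex body, this includes all injective maps and all nonconstant $C^1$ maps into a Banach space.

A *layout* is a finite multiset $X=\{x_1,\dots,x_M\}\subset\Omega$. Repeated sensors are allowed, as in the drop-off protocol of [2]. The layout is *$\delta$-dense* if every point of $\Omega$ is within $\delta$ of a sensor. An *encoder of width $N$* is a continuous map $\phi:\Omega\times\mathbb R\to\mathbb R^N$, with pooled vector

$$P(g,X)=\frac1M\sum_{j=1}^M\phi\bigl(x_j,g(x_j)\bigr).$$

The encoder is *exact* for $\mathcal T$ on a class of layouts if, within that class,

$$P(g,X)=P(g',X'),\quad |X|=|X'|\qquad\Longrightarrow\qquad\mathcal T(g)=\mathcal T(g').$$

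Equivalently, some readout computes $\mathcal T(g)$ from $P$ and $M$. The encoder is *layout-invariant* if it is exact on all $\delta$-dense layouts for some $\delta>0$, which may depend on the encoder.

For a function $h$ on $\Omega\times\mathbb R$, we write $h[g](x)=h(x,g(x))$.

### 3.2 Test spaces

A *test space* is a finite-dimensional space $\Psi$ of functions on $\Omega$ that vanish on $Z$, such that $\psi a$ is continuous for all $\psi\in\Psi$ and $a\in\mathcal V$. Its elements are continuous off $Z$. Let $\Psi\mathcal V$ be the span of these products, and define

$$\operatorname{cost}(\Psi)=\dim\Psi+\dim(\Psi\mathcal V+\mathbb R1)-1.$$

All the products vanish on $Z$, so

$$\operatorname{cost}(\Psi)\ge\dim\Psi+\dim\Psi\mathcal V-\iota.\tag{1}$$

Call $\Psi$ *sign-complete* if for every $a\in\mathcal V$ there is a nonzero $\psi\in\Psi$ with $\psi a\ge0$ on $\Omega$. Set

$$\kappa(\mathcal V)=\min_{\Psi\text{ sign-complete}}\operatorname{cost}(\Psi),\qquad \kappa_0(\mathcal V)=\min_{\dim\Psi\ge n}\operatorname{cost}(\Psi).$$

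Least squares corresponds to $\Psi=\mathcal V$, which is sign-complete. If $Z$ is empty, dividing $\Psi$ by the sum of squares of a basis of $\mathcal V$ puts $1$ in the product space. Writing $\mathcal V^2=\mathcal V\mathcal V$, we get

$$\kappa(\mathcal V)\le n+\dim\mathcal V^2-\iota.\tag{2}$$

## 4 Exact width of layout-invariant encoders

The idea is easiest to see for smooth features. Consider a linear combination $h$ of the features and the constant $1$ that vanishes on the graph of a typical input $g$. When $g$ moves in a direction $a$, the function $h[g]$ changes at the rate $\psi a$, where $\psi=(\partial_uh)[g]$. The other features must be able to cancel this change. The encoder therefore pays both for the functions $\psi$ and for all products $\psi a$.

For continuous features these derivatives need not exist. We rescale around one graph instead, and show that the rescaled features converge to polynomials in the value variable. If a higher-order relation survives in the limit, the encoder is at least as wide as least squares. Otherwise, hyperplanes separating the pooled vectors of different inputs yield sign-completeness.

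**Theorem 1 (Exact pooling width).** *For every nondegenerate operator $\mathcal T$ on $\mathcal G$, the least width of a layout-invariant encoder is $\kappa(\mathcal V)$. It is attained by an encoder that determines $g$ and whose coordinates, on the graphs of the inputs, have the form $\psi(x)u$ or $f(x)$.*

*Proof.*

**Step 1 (Construction from a test space).** Let $\Psi$ be sign-complete. Take the features $\psi(x)u$ for $\psi$ in a basis of $\Psi$, together with functions of $x$ that complete $1$ to a basis of $\Psi\mathcal V+\mathbb R1$. There are $\operatorname{cost}(\Psi)$ features. Since $(x,g)\mapsto\psi(x)g(x)$ is continuous on the compact set $\Omega\times\mathcal G$, they are continuous on the compact union of the input graphs. Tietze's theorem extends them to $\Omega\times\mathbb R$.

The pooled vector determines all coefficients of the linear system

$$\frac1M\sum_j\psi(x_j)a(x_j)=\frac1M\sum_j\psi(x_j)g(x_j)\qquad(\psi\in\Psi)$$

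in the unknown $a\in\mathcal V$. The products $\psi b$ of unit vectors $\psi\in\Psi$ and $b\in\mathcal V$ form a compact family of nonzero continuous functions. For small $\delta$, none of them vanishes on a whole $\delta$-dense layout.

If $a\ne g$, choose $\psi\neq0$ with $\psi(a-g)\ge0$. Its sum over such a layout is positive, so $a$ is not a solution. Thus the system determines $g$. This proves the upper bound. It also gives $\dim\Psi\ge n$, and hence $\kappa_0\le\kappa$.

For the lower bound, fix a layout-invariant encoder of width $N$ and put $H=\operatorname{span}\{1,\phi_1,\dots,\phi_N\}$.

**Step 2 (Separation of convex hulls).** We use the following covering fact.

> (C) Let $\gamma_1,\dots,\gamma_k$ be continuous paths in $\mathbb R^k$ that start at $0$ and end at the vectors of a basis. Then every vector equals $\sum_i\gamma_i(t_i)$, for some $t_i\in[0,1]$, modulo the lattice generated by that basis.

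Indeed, in that basis the sum defines a self-map of $\mathbb R^k/\mathbb Z^k$. Straightening the paths gives a homotopy to the identity, so the map has degree one and is onto.

Let $\gamma=\phi[g]$, $K_g=\operatorname{conv}\gamma(\Omega)$ and $k=\dim K_g$. We claim that every $z$ in the relative interior of $K_g$ is the pooled vector of a $\delta$-dense layout of every sufficiently large size $M$.

Choose $y_0,\dots,y_k$ with affinely independent images. Since $z$ is relatively interior, it is a convex combination $\sum_{y\in Y}p_y\gamma(y)$ with all $p_y>0$, where $Y$ is finite, $\delta$-dense and contains the $y_i$. Choose integers $m_y=Mp_y+O(1)$ with sum $M-k$. The vector

$$Mz-\sum_ym_y\gamma(y)-k\gamma(y_0)$$

is bounded independently of $M$ and is parallel to the affine hull of $K_g$. Applying (C) along the segments $[y_0,y_i]$ gives points $\xi_i\in\Omega$ and bounded integers $\lambda_i$ such that

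$$Mz=\sum_ym_y\gamma(y)+\sum_{i=1}^k\gamma(\xi_i)+\sum_{i=1}^k\lambda_i\bigl(\gamma(y_i)-\gamma(y_0)\bigr).$$

For large $M$, all multiplicities on the right are positive and add up to $M$. This proves the claim.

If $\mathcal T(g)\ne\mathcal T(g')$, the relative interiors of $K_g$ and $K_{g'}$ are therefore disjoint. Such convex sets are separated by a hyperplane that does not contain both [15, Theorem 11.3]. So some $h\in H$ satisfies

$$h[g]\le0\le h[g'],\tag{3}$$

with $h[g]$ and $h[g']$ not both zero.

**Step 3 (Localization).** The space $\{h\in H:h[g]=0\text{ for all }g\in O\}$ can only grow as $O$ shrinks. Shrink $O$ until its dimension is maximal, and replace $H$ by a complement of it that contains $1$. Then restrict $O$ to the open subset on which $H[g]=\{h[g]:h\in H\}$ has maximal dimension $r$. Now:

- (i) no nonzero $h\in H$ has $h[g]=0$ for all $g$ in a nonempty open subset of $O$;
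- (ii) $\dim H[g]=r$ on $O$;
- (iii) for all $g,g'\in O$, some nonzero $h\in H$ satisfies (3).

For (iii), pairs with different outputs are dense in $O\times O$ by nondegeneracy. Normalize $h$ and pass to a limit.

Fix $g_0\in O$. Put $E=H[g_0]$, $H_0=\{h\in H:h[g_0]=0\}$ and $e=\dim H_0$. Then

$$1\in E,\qquad e+r\le N+1.\tag{4}$$

The $r$-tuples of points that are unisolvent for $E$ form a nonempty open subset of $\Omega^r$. Choose two such tuples $(x_i)$ and $(y_j)$ so that, for all $i,j$, evaluation at $x_i$ and evaluation at $y_j$ are linearly independent on $\mathcal V$. This condition is dense, because $a_1(x)a_2(y)-a_2(x)a_1(y)$ is a nonzero analytic function for independent $a_1,a_2\in\mathcal V$.

By (ii), both tuples remain unisolvent for $H[g]$ when $g$ is near $g_0$. Hence

$$h[g]=\sum_{i=1}^rh[g](x_i)\,L_i^g=\sum_{j=1}^rh[g](y_j)\,\widetilde L_j^g\qquad(h\in H),\tag{5}$$

where the Lagrange functions $L_i^g,\widetilde L_j^g\in H[g]$ depend continuously on $g$ in the sup norm.

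**Step 4 (Polynomial limits of rescaled features).** Give $\mathcal V$ a Euclidean norm with closed unit ball $B$. For $h\in H_0$ put

$$\omega_h(t)=\max_{a\in B}\|h[g_0+ta]\|_\infty.$$

For $x\notin Z$, let $\pi_x$ be the orthogonal projection onto the vector representing evaluation at $x$. Then $(\pi_xa)(x)=a(x)$, and $\|\pi_{x_i}\pi_{y_j}\|\le\theta$ for some $\theta\in(0,1)$. Using the two formulas in (5) in turn, we obtain for small $a$

$$\|h[g_0+a]\|_\infty\le C\max_j\|h[g_0+\pi_{y_j}a]\|_\infty\le C^2\max_{i,j}\|h[g_0+\pi_{x_i}\pi_{y_j}a]\|_\infty .$$

Thus, for small $t$ and uniformly in $h\in H_0$,

$$\omega_h(t)\le C^2\omega_h(\theta t).\tag{6}$$

By (i), $h\mapsto\omega_h(t)$ is a norm on $H_0$. Auerbach's lemma gives a basis $h_1^t,\dots,h_e^t$ of unit vectors for this norm such that $\sum_lc_lh_l^t$ has norm at least $\max_l|c_l|$. Define

$$f_l^t(a)=h_l^t[g_0+ta]\in C(\Omega).$$

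Iterating (6) shows that, as $t\to0$, these maps stay bounded on every bounded subset of $\mathcal V$.

Fix $l,j$ and put $p^t(s)=h_l^t(y_j,g_0(y_j)+ts)$. The first formula in (5) gives

$$p^t(a(y_j))=\sum_{i=1}^rL_i^{g_0}(y_j)\,f_l^t(a)(x_i)+o(1),$$

uniformly for bounded $a$. The $i$th summand depends on $a$ only through $a(x_i)$. Choose $b_i\in\mathcal V$ with $b_i(x_i)=0$ and $b_i(y_j)=1$. Successive differences with steps $\tau b_1,\dots,\tau b_r$ annihilate the sum. Therefore the $r$th difference $\Delta_\tau^rp^t(s)$ tends to zero, uniformly for bounded $s$ and $\tau$.

Whitney's inequality [16] states that a continuous function $p$ on a compact interval lies within $C_r\sup|\Delta^r_\tau p(s)|$ of a polynomial of degree less than $r$. The supremum is over $s$ and $s+r\tau$ in the interval. Since the $p^t$ are bounded, along a sequence $t\to0$ they converge uniformly on $\{a(y_j):a\in B\}$ to such a polynomial $p_{lj}$. We take one sequence for all $l,j$ and use it from now on. By the second formula in (5),

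$$f_l^t(a)\longrightarrow f_l(a):=\sum_jp_{lj}(a(y_j))\,\widetilde L_j^{g_0}\qquad\text{uniformly on }B.$$

The $f_l:\mathcal V\to E$ are polynomial maps that vanish at $0$. They are linearly independent by the Auerbach bound. Let $F$ be their $e$-dimensional span.

For $f\in F$ and $a\in B$, the value $f(a)(x)$ depends on $a$ only through $a(x)$, since this holds before the limit. For $x\notin Z$, the polynomial identity $f(a)(x)=f(\pi_xa)(x)$ extends from $B$ to $\mathcal V$. Consequently

$$f(a)(x)=p_{f,x}(a(x)),$$

where $p_{f,x}$ is a polynomial of degree less than $r$ with $p_{f,x}(0)=0$. For $x\in Z$ the same formula holds with $p_{f,x}=0$.

**Step 5 (Extraction of a test space).** Define $f^{(k)}(a)(x)=p_{f,x}^{(k)}(a(x))$. Each $f^{(k)}$ is a polynomial map into a finite-dimensional space of functions, and its derivative in the direction $b$ is $f^{(k+1)}(a)b$. In particular, $f^{(k)}(a)b^k\in E$ for all $b\in\mathcal V$, so $f^{(k)}(a)$ is continuous off $Z$. Put

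$$F_k(a)=\{f\in F:f^{(1)}(a)=\dots=f^{(k)}(a)=0\}.$$

Then $F_0(a)=F$ and $F_r(a)=0$. These spaces are kernels of linear maps that depend polynomially on $a$. We may therefore fix $a$ in the interior of $B$ near which all their dimensions are constant. Set

$$\Psi_k=\{f^{(k+1)}(a):f\in F_k(a)\},\qquad\Psi=\Psi_0.$$

Then $\Psi$ is a test space with $\dim\Psi\le e$ and $\Psi\mathcal V\subset E$. By (4),

$$\operatorname{cost}(\Psi)\le N.\tag{7}$$

We claim that $\Psi_k\mathcal V\subset\Psi_{k-1}$ for $k\ge1$. Let $f\in F_k(a)$ and $b\in\mathcal V$. By constant rank, there is a smooth curve $f_\tau\in F_k(a+\tau b)$ starting at $f$. Let $\dot f$ be its initial velocity. Differentiating the defining equations gives

$$\dot f^{(i)}(a)=-f^{(i+1)}(a)\,b\qquad(1\le i\le k).$$

Hence $\dot f\in F_{k-1}(a)$ and $f^{(k+1)}(a)b\in\Psi_{k-1}$, as claimed.

Suppose that $F_1(a)\ne0$. Then $\Psi_k\neq0$ for some $k\ge1$. Repeated use of the claim gives a nonzero $w\in\Psi_1$, and $w\mathcal V\subset\Psi$. Since $w$ is nonzero on an open set, analyticity yields

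$$\dim\Psi\ge n,\qquad\dim\Psi\mathcal V\ge\dim\mathcal V^2.\tag{8}$$

In this case (1), (2) and (7) give $N\ge\kappa(\mathcal V)$.

**Step 6 (Sign-completeness).** It remains to treat $F_1(a)=0$. Then $f\mapsto f^{(1)}(a)$ is an isomorphism from $F$ to $\Psi$.

Let $H_1$ be a complement of $H_0$ in $H$, and let $a'\in B$. Apply (iii) to $g_0+ta$ and $g_0+ta'$. Write the separating function as $\eta+\sum_lc_lh_l^t$, with $\eta\in H_1$ and $\|\eta\|+|c|=1$. Passing to a subsequence gives a nonzero pair $(\eta,f)\in H_1\times F$ with

$$\eta[g_0]+f(a)\le0\le\eta[g_0]+f(a').$$

If $f=0$, then $\eta[g_0]=0$ and hence $\eta=0$. So $f\ne0$, and $f(a')-f(a)\ge0$.

Now take $a'=a+\tau b$ for any $b\in\mathcal V$. Normalize $f$, divide the inequality by $\tau$, and let $\tau\downarrow0$ along a subsequence. We obtain $f\ne0$ with $f^{(1)}(a)b\ge0$, and $f^{(1)}(a)$ is a nonzero element of $\Psi$. Thus $\Psi$ is sign-complete, and (7) gives $N\ge\kappa(\mathcal V)$. ∎

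**Remarks.** First, on a fixed layout that determines $g$, features of the form $w(x)u$ recover $g$ in width $n$ and any linear functional of $g$ in width one. The additional width in Theorem 1 is due entirely to the variable layout.

Second, narrower encoders cannot approach exactness with bounded Lipschitz constants. Let $\mathcal T$ be real-valued and nondegenerate, and fix $N<\kappa$, $\delta$ and $L$. Then the worst-case error on $\delta$-dense layouts has a positive infimum over $L$-Lipschitz encoders of width $N$ and $L$-Lipschitz readouts. Indeed, error $\varepsilon$ implies
$$|\mathcal T(g)-\mathcal T(g')|\le2\varepsilon+L|P(g,X)-P(g',X')|.$$
If $\varepsilon$ could tend to zero, subtracting constants from the encoders and applying Arzelà–Ascoli would give an exact encoder of width $N$.

Third, properties (i) and (ii) and the constructions of Steps 4 and 5 do not use exactness. They apply to every encoder, which is what the next section needs.

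## 5 Lower bound at a fixed sensor count

Step 2 uses arbitrarily many sensors, while the Variable protocol of [2] keeps $M$ fixed. A bounded number of moving sensors may not fill the convex hull, but they can fill an open piece of it. If the test space has dimension below $n$, this lets us trade changes of the input against changes of the layout. Chaining $n$ such trades makes $\mathcal T$ locally constant.

**Theorem 2 (Fixed sensor count).** *Let $\mathcal T$ be nondegenerate and let $Y$ be any layout. Suppose that an encoder of width $N\le q$ is exact on all layouts consisting of $Y$ and $q$ further sensors. Then $N\ge\kappa_0(\mathcal V)$.*

*Proof.*

**Step 1 (An open set of attainable averages).** Arrange (i) and (ii) as before. Put $k=r-1\le q$ and $M=|Y|+q$. After shrinking $O$, there are $\eta=(\eta_1,\dots,\eta_k)\in H^k$ and points $\xi_0,\dots,\xi_k$ such that the matrix $D_g$ with columns
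$$\bigl(\eta[g](\xi_i)-\eta[g](\xi_0)\bigr)/M$$
is invertible for all $g\in O$. The functions $1,\eta_1[g],\dots,\eta_k[g]$ then form a basis of $H[g]$.

Let $\Sigma$ be the set of pairs $(g,z)\in O\times\mathbb R^k$ for which $z$ is the average of $\eta[g]$ over an admissible layout. It is closed, because $\Omega^q$ is compact. Freeze $q-k$ sensors and apply (C) to the others. This shows that the images of $\Sigma$ under the homeomorphisms $(g,z)\mapsto(g,z+D_g\lambda)$, $\lambda\in\mathbb Z^k$, cover $O\times\mathbb R^k$. By Baire's theorem, $\Sigma$ contains a nonempty open product $O'\times W$.

Let $\Lambda_{g,z}$ be the linear functional on $H[g]$ that sends $1$ to $1$ and $\eta[g]$ to $z$. It is a combination of evaluations at the $\xi_i$, with coefficients continuous in $g$ and affine in $z$. For $(g,z)\in O'\times W$, it is the average over an admissible layout.

**Step 2 (Invisible directions).** Apply Steps 4 and 5 of Theorem 1 at a point $g_0\in O'$. If $\dim\Psi\ge n$, then (7) finishes the proof. Suppose instead that $\dim\Psi<n$. By (8), $F_1(a)=0$. Hence $e<n$, and the functions $\psi_l=f_l^{(1)}(a)$ form a basis of $\Psi$.

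For $z\in W$ and $b\in B$ define

$$\Theta_z^t(b)=\bigl(\Lambda_{g_0+tb,z}\,f_l^t(b)\bigr)_{l=1}^e .$$

The functions $1,\eta_i,h_l^t$ form a basis of $H$. Thus $z$ and $\Theta_z^t(b)$ determine the pooled vector, and for small $t$ exactness gives

$$\Theta_z^t(b)=\Theta_z^t(b')\quad\Longrightarrow\quad\mathcal T(g_0+tb)=\mathcal T(g_0+tb').\tag{9}$$

The continuous maps $\Theta_z^t$ converge uniformly on $B$ to the polynomial map $\Theta_z(b)=(\Lambda_{g_0,z}f_l(b))_l$. Its derivative at $a$ is $J_zb=(\Lambda_{g_0,z}(\psi_lb))_l$.

For every linear hyperplane $U\subset\mathcal V$, some $z\in W$ satisfies $J_zU=\mathbb R^e$. This is trivial if $e=0$. Otherwise, choose $e$ points off $Z$ that are unisolvent for $\Psi$ and whose evaluations are independent on $U$. The first condition is open and nonempty. The second is dense, by analyticity and $e\le n-1$. Averaging over these points equals $\Lambda_{g_0,z}$ for some $z\in\mathbb R^k$, and for this $z$ we have $J_zU=\mathbb R^e$. Since $J_z$ is affine in $z$, the same holds for some $z\in W$.

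For such a $z$, comparing dimensions gives $\ker J_z\not\subset U$. Inductively we find $z_1,\dots,z_n\in W$ and a basis $b_1,\dots,b_n$ of $\mathcal V$ such that $J_{z_i}$ is onto and $J_{z_i}b_i=0$.

**Step 3 (Chaining).** Let $Q_i$ be a complement of $\ker J_{z_i}$. For small $\tau_i\in\mathbb R$ and $c_i\in Q_i$, put $a_0=a$ and $a_i=a_{i-1}+\tau_ib_i+c_i$. Define

$$\Xi(\tau,c)=\Bigl(a_n-a,\ \bigl(\Theta_{z_i}(a_i)-\Theta_{z_i}(a_{i-1})\bigr)_{i=1}^n\Bigr).$$

Its derivative at $0$ is the invertible map $(\tau,c)\mapsto\bigl(\sum_i(\tau_ib_i+c_i),(J_{z_i}c_i)_i\bigr)$. So $\Xi$ is a diffeomorphism on a small ball.

Replacing each $\Theta_{z_i}$ by $\Theta^t_{z_i}$ gives continuous maps $\Xi^t$ that converge uniformly to $\Xi$. By stability of the Brouwer degree, the image of $\Xi^t$ contains a neighborhood of $0$ for small $t$. In particular, it contains $(v,0)$ for all small $v\in\mathcal V$. Applying (9) along the chain shows that $\mathcal T$ is constant near $g_0+ta$. This contradicts nondegeneracy. ∎

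## 6 Benchmark Families and SetONet Variants

### 6.1 Explicit widths

**Theorem 3.** *For each family below, $\kappa_0=\kappa$, with the stated value.*

| | Input space $\mathcal V$ | Exact width |
|---|---|---|
| (a) | Span of $n$ algebraically independent functions | $n(n+3)/2-\iota$ |
| (b) | Trigonometric polynomials with frequencies in $\{-K,\dots,K\}^d$, $K\ge1$ | $(2K+1)^d+(4K+1)^d-1$ |
| (c) | Derivative benchmark: $\operatorname{span}\{x,x^2,x^3,\sin x\}$ on $[-1,1]$ | $13$ |
| (d) | Integral benchmark: $\operatorname{span}\{1,x,x^2,\cos x\}$ on $[-1,1]$ | $12$ |
| (e) | $\operatorname{span}\{e^{-(x-c)^2/(2\ell^2)}:c\in\mathcal C\}$ on an interval, $\lvert\mathcal C\rvert=n$ | $n-1+\min_{S\subset\mathbb R,\,\lvert S\rvert=n}\lvert\mathcal C+S\rvert$ |

*Proof.*

**Step 1 (Reduction to sumsets).** In each case, up to a common positive factor, the complexification of $\mathcal V$ is spanned by Laurent monomials $\zeta^\alpha$, $\alpha\in A\subset\mathbb Z^m$, in algebraically independent analytic functions $\zeta_1,\dots,\zeta_m$. In (e), take $\zeta_i=e^{\beta_ix/\ell^2}$, where the $\beta_i$ are a basis of the additive group generated by $\mathcal C$. Thus $\dim\mathcal V^2=|A+A|$. We claim that every test space with $\dim\Psi\ge n$ satisfies

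$$\dim\Psi\mathcal V\ge\min_{S\subset\mathbb Z^m,\ |S|=n}|A+S|.\tag{10}$$

Complexify $\Psi$ and restrict it to the dense open part of $\Omega\setminus Z$ where no $\zeta_i$ vanishes. The continuous functions there form a torsion-free module over $R=\mathbb C[\zeta_1^{\pm1},\dots,\zeta_m^{\pm1}]$. The finitely generated submodule $R\Psi$ therefore embeds in a free module $R^s$. Compose this embedding with $(p_i)\mapsto\sum_i\zeta_1^{iL}p_i$. For large $L$, we obtain an $R$-linear map into $R$ that is injective on $\Psi$.

A finite-dimensional space of Laurent polynomials has as many lexicographic leading exponents as its dimension. Let $S$ consist of $n$ leading exponents of the image of $\Psi$. Every element of $A+S$ is then a leading exponent of the image of $\sum_{\alpha\in A}\zeta^\alpha\Psi$. This proves (10).

**Step 2 (Cases (a)–(d)).** By (1), (2) and (10), it suffices to show that $|A+S|\ge|A+A|$ whenever $|S|=n$.

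In (a), $A$ is the standard basis of $\mathbb Z^n$. Two distinct translates of $A$ share at most one point, so $|A+S|\ge n+(n-1)+\dots+1=|A+A|$.

In (b), the Brunn–Minkowski inequality gives

$$|A+S|=\operatorname{vol}\bigl(S+[0,1]^d+[-K,K]^d\bigr)\ge(n^{1/d}+2K)^d=(4K+1)^d=|A+A|.$$

In (c) and (d), $A$ consists of three consecutive points on the horizontal axis and the point $(0,1)$, so $|A+A|=9$. Suppose that $S$ meets $t$ rows. Adding the horizontal points produces at least $4+2t$ points in those rows. Adding $(0,1)$ to the top row produces new points. The total is at least $10$ if $t=1$ and at least $9$ if $t\ge2$. Finally, $\iota=0$ in (c) and $\iota=1$ in (d).

**Step 3 (Case (e)).** The lower bound follows from (1) and (10). For the upper bound, let $\Psi$ be spanned by $e^{sx/\ell^2}$, $s\in S$. By Rolle's theorem, a nonzero element of $\mathcal V$ or of $\Psi$ has at most $n-1$ real zeros, counted with multiplicity.

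Given a nonzero $a\in\mathcal V$, choose a nonzero $\psi\in\Psi$ that vanishes at the zeros of $a$ in $\Omega$, with their multiplicities, and at enough points outside $\Omega$ to make $n-1$ zeros. It has no further zeros, so $\psi a$ has constant sign on $\Omega$. Hence $\Psi$ is sign-complete. Dividing $\Psi$ by a positive element of $\Psi\mathcal V$ puts $1$ in the product space, and the cost becomes $n+|\mathcal C+S|-1$. ∎

The Gaussian case shows that the width depends on the arithmetic of the centers. Equally spaced centers give $3n-2$, while rationally independent centers give $n(n+3)/2-1$.

It also shows that least squares is not always optimal. For $\mathcal C=\{0,1,3,4\}$ we have $|\mathcal C+\mathcal C|=9$, so least squares uses width $12$. Taking $S=\{0,1,2,3\}$ gives $|\mathcal C+S|=8$ and width $11$.

### 6.2 Consequences for the branch variants

With uniform sensor weights, the $k$th token of SetONet-Key is $\frac1M\sum_jw_k(x_j)v(g(x_j))$. Here $w_k$ is the position-only mixing weight, $v$ is the Value Net with $d_v$ channels, and $1\le k\le n_{\rm pool}$. Unless stated otherwise, we allow all sensor-level maps to be arbitrary continuous functions and the readout to be unrestricted.

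**Corollary 4.** *For layout invariance with a nondegenerate operator, the following hold.*

1. *The least $d_v$ for mean or sum pooling is $\kappa$.*
2. *Softmax pooling with learned queries, $m$ heads and $D$ output coordinates in total requires $D+m\ge\kappa$.*
3. *SetONet-Key requires $n_{\rm pool}d_v\ge\kappa$. If $Z$ is empty, $v(u)=(u,1)$ and $\kappa$ tokens suffice.*
4. *If $v$ is a ReLU network and $\mathcal T$ is injective on a neighborhood of $0$ in $\mathcal V$, then SetONet-Key requires $n_{\rm pool}\ge\kappa/3$, however large $d_v$ is.*

*Proof.* Statements 1 and 3 follow directly from Theorem 1. In statement 2, the output is determined by $D$ numerators and $m$ denominators, each of which is an average. In statement 4, every coordinate of $v$ is a linear combination of $1$, $u$ and $|u|$ near $u=0$. On a small ball of inputs, the token matrix is therefore determined by an encoder of width $3n_{\rm pool}$. Apply Theorem 1 to that ball. ∎

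The value map in statement 3 is the one that [2] uses, up to scale, in its universality proof. There the constant channel labels the tokens, while here it records the layout. The choice $d_v=32$ for mean pooling in [2] is wide enough for the Derivative and Integral benchmarks. It is too narrow for seven algebraically independent modes, and for the nine lowest Fourier modes in two dimensions, which need width $33$.

## 7 Summary and Conclusion

We determined the least pooled width at which a continuous set encoder can make an operator's output independent of the sensor layout. For analytic linear families, this width depends only on the input space and is attained by separated position and value pathways. It can be quadratic in the number of input parameters even for a scalar output on a one-dimensional domain.

The results concern exact representation of noiseless data and do not predict training error. They cover features computed from one sensor at a time, which excludes self-attention between sensors and the neighbor-dependent trapezoidal weights in the one-dimensional SetONet-Key experiments of [2]. The lower bounds hold for every readout, while the upper bound uses a readout that solves a linear system. Quantitative error bounds below the critical width, and the corresponding width for nonlinear input families, are left open.
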